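\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\Cov}{\textbf{Coverage}}
\newcommand{\Reach}{\textbf{Reachability}}
\newcommand{\fleet}{\mathrm{fleet}}

\title{The Fleet Size in Connected Cooperative Coverage is PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of agents has to visit the $|V|$ nodes of a topological graph and return to its base, without ever losing multi-hop contact with the base. Deciding whether $n$ agents suffice is known to be PSPACE-complete. We prove that the hardness survives a large surplus of agents. When moves are symmetric, waiting is allowed and neighbors communicate, it is PSPACE-hard to tell whether $n$ agents suffice or more than $\frac1{16}n\log_2|V|$ are needed. In that setting, the exact problem is also PSPACE-complete for some constant bandwidth, and XL-complete when parameterized by $n$. When moves are directed, waiting may be forbidden and only the base can hold several agents, we obtain the factor $|V|^{1-\varepsilon}$, even if neighbors communicate. If they need not, it is PSPACE-complete to decide whether any number of agents suffices.
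\end{abstract}

\section{Introduction}

Consider a rescue team that inspects a damaged area with unmanned autonomous vehicles (UAVs). The operators stay at a base and need a live link to every vehicle, so some UAVs serve as relays while others explore. Before planning the mission, the team must decide how many UAVs to bring.

Charrier, Schwarzentruber and Soulier \cite{CSS18} model the area by a graph with movement edges and communication edges. Their main theorem is that \Cov, which asks whether $n$ UAVs can visit all nodes and return while staying connected to the base, is PSPACE-complete. It holds even on \emph{neighbor-communicable} graphs, where every movement edge is also a communication edge. They ask about symmetric moves, about treewidth, and about the number of UAVs as a parameter. PSPACE-completeness for symmetric moves was later proved in \cite{CQSS20}.

These results concern a fleet of exactly the prescribed size. They leave open the possibility that the problem becomes easy if one accepts to bring twice, or a hundred times, as many UAVs as necessary. Spare UAVs are indeed powerful, since they can be left behind as relays or lined up into a tether.

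In this paper, we rule out that possibility. Call a graph \emph{standard} if it is neighbor-communicable, its moves are symmetric, and UAVs may wait everywhere. Our results are the following.
\begin{itemize}
\item On standard graphs with $|V|$ nodes, the least fleet size is PSPACE-hard to approximate within the factor $\frac1{16}\log_2|V|$ (Theorem~\ref{th:log}). This is our main result.
\item On directed neighbor-communicable graphs, where waiting may be forbidden, it is PSPACE-hard to approximate within $|V|^{1-\varepsilon}$. The exponent is optimal, because $2|V|$ UAVs suffice whenever some fleet does. On arbitrary graphs, it is PSPACE-complete to decide whether some fleet suffices (Theorem~\ref{th:directed}).
\item On standard graphs, \Cov{} is PSPACE-complete for some constant bandwidth, hence for bounded treewidth (Theorem~\ref{th:bandwidth}). It is XL-complete when parameterized by the number of UAVs (Theorem~\ref{th:xl}). This answers the two remaining questions above.
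\end{itemize}
As in \cite{CSS18}, two UAVs may not share a node other than the base. The second result uses this rule. The other results hold with or without it.

Section~\ref{s:def} fixes the model and Section~\ref{s:upper} gives upper bounds. Section~\ref{s:source} presents the problems we reduce from, and Section~\ref{s:lower} contains the reductions. Earlier work is discussed in Section~\ref{s:related}.

\section{Definitions}\label{s:def}

We use the model of \cite{CSS18}.

\subsection{Topological graph}

\begin{definition}[Topological graph]
A \emph{topological graph} $G=(V,\to,\sim)$ consists of a finite set $V$ of nodes with a distinguished \emph{base} $B$, a movement relation $\to$ such that $B\to B$, and a symmetric communication relation $\sim$. It is \emph{neighbor-communicable} if $v\to v'$ implies $v\sim v'$. It is \emph{standard} if, in addition, $\to$ is symmetric and reflexive.
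\end{definition}

The \emph{bandwidth} of $G$ is the least $\beta$ such that, in some linear ordering of $V$, nodes related by $\to$ or $\sim$ are at most $\beta$ positions apart. Bandwidth $\beta$ implies treewidth at most $\beta$ and at most $2\beta$ neighbors per node.

\subsection{Executions}

\begin{definition}[Configuration, execution]
A \emph{configuration} of $n$ UAVs is a tuple $c\in V^n$ such that $\{B,c_1,\dots,c_n\}$ is connected for $\sim$ and no node other than $B$ occurs twice. An \emph{execution} is a sequence of configurations in which, at each step, every UAV follows $\to$. It is \emph{initial} if it starts in $(B,\dots,B)$. It is \emph{covering} if it starts and ends in $(B,\dots,B)$ and every node is occupied at some time.
\end{definition}

We write $\fleet(G)$ for the least number of UAVs in a covering execution, and $\fleet(G)=\infty$ if there is no such execution. Every larger number also suffices, since UAVs may stay at $B$.

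Two observations are used throughout. First, in a neighbor-communicable graph, $n$ UAVs can advance in \emph{single file} along any simple $\to$-path of length at most $n$ from $B$, with one UAV leaving $B$ at each step. Second, executions in a standard graph can be run backwards. Concatenating round trips gives the following fact.

\begin{fact}\label{f:visit}
A standard graph satisfies $\fleet(G)\le n$ if and only if each node is visited by some initial execution with $n$ UAVs.
\end{fact}

\subsection{Decision problems}

Given $G$ and $n$ in unary, \Cov{} asks whether $\fleet(G)\le n$. Given $G$ and a configuration $c$, \Reach{} asks whether some initial execution ends in $c$. We study their gap versions. The factor $\rho$ may depend on $|V|$ and $n$, and values below $1$ are read as $1$.

\begin{definition}[Gap problems]~

$\rho$-\Cov:
\begin{itemize}
\item Input: a topological graph $G$ and a number $n$ in unary;
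\item Output: yes if $\fleet(G)\le n$; no if $\fleet(G)>\rho n$.
\end{itemize}

$\rho$-\Reach:
\begin{itemize}
\item Input: a topological graph $G$ and a configuration $c$ of $n$ UAVs;
\item Output: yes if some initial execution ends in $c$; no if some node of $c$ is visited by no initial execution with at most $\rho n$ UAVs.
\end{itemize}
\end{definition}

A reduction to a gap problem must always produce one of the two listed cases. Hardness of a gap problem therefore implies hardness of the exact problem.

A problem with input size $N$ and parameter $k$ is in XL if it is decidable in deterministic space $h(k)\log N$ for a computable function $h$. XL-hardness refers to parameterized reductions that run in space $h(k)+O(\log N)$.

\section{Complexity: upper bounds}\label{s:upper}

\begin{proposition}\label{p:upper}
\Cov{} and \Reach{} are in PSPACE. On standard graphs, they are in XL for the parameter $n$.
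\end{proposition}

\begin{proof}
The first statement is \cite[Proposition~1]{CSS18}. In a standard graph, the configurations form an undirected graph whose vertices have names of $O(n\log|V|)$ bits. Undirected connectivity is decidable in logarithmic space \cite{Rei08}, so \Reach{} needs space $O(n\log|V|)$. For \Cov, by Fact~\ref{f:visit}, we check that each node occurs in some reachable configuration.
\end{proof}

\begin{proposition}\label{p:trivial}
If $\fleet(G)$ is finite, then $\fleet(G)\le 2|V|$.
\end{proposition}

\begin{proof}
Before any step, fewer than $|V|$ UAVs are outside the base, and fewer than $|V|$ leave it during the step. The UAVs at the base are interchangeable, so $2|V|$ UAVs can perform the same moves.
\end{proof}

\section{Reconfiguration problems}\label{s:source}

\subsection{Constraint reconfiguration problem}

\begin{definition}[Constraint reconfiguration]~
\begin{itemize}
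\item Input: variables $x_1,\dots,x_p$ over a finite alphabet $\Sigma$; $k$ constraints, each listing the allowed pairs of values for two distinct variables, such that every variable occurs in a constraint; two satisfying assignments $w,w'$;
\item Output: yes if $w$ can be turned into $w'$ by changing one variable at a time, through satisfying assignments only; no otherwise.
\end{itemize}
\end{definition}

We need two special cases. For a fixed digraph $H=(\Sigma,E)$, \emph{$H$-word reachability} has the constraints $(x_l,x_{l+1})\in E$ for $1\le l<p$.

\begin{theorem}[{\cite[Theorem~3]{Wro18}}]\label{th:wrochna}
For some digraph $H$, the $H$-word reachability problem is PSPACE-complete.
\end{theorem}

We fix such an $H$. In \emph{partitioned token jumping} for independent sets, $\Sigma$ is the vertex set of an input graph, partitioned into $p$ parts. For each pair $i<j$, a constraint says that $x_i$ lies in part $i$, that $x_j$ lies in part $j$, and that they are not adjacent.

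\begin{theorem}[\cite{BGS21}]\label{th:bgs}
Partitioned token jumping for independent sets is XL-complete for the parameter $p$.
\end{theorem}

\subsection{Inverse automata}

An \emph{inverse automaton} over an alphabet $\Gamma$ has a finite set of states, one initial state, one final state, and a partial injection on states for each letter. It reads words over $\Gamma\cup\Gamma^{-1}$, where $\gamma^{-1}$ acts as the inverse of $\gamma$. Deleting a factor $\gamma\gamma^{-1}$ or $\gamma^{-1}\gamma$ from an accepted word gives an accepted word. We call the automaton \emph{trim} if every state can be reached, by reading some word, from the initial state or from the final state.

Deciding whether several inverse automata accept a common word is PSPACE-complete \cite{BMMW00}. We give a short reduction that also controls the number of automata.

\begin{lemma}\label{l:automata}
From a constraint reconfiguration instance with $k$ constraints, one can compute in logarithmic space $k$ trim inverse automata over $\{a,b\}$ that accept a common word if and only if the instance is positive.
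\end{lemma}

\begin{proof}
We first use one letter $(x,\sigma,\sigma')$ for each variable $x$ and each pair of values $\sigma\ne\sigma'$. The automaton of a constraint has the allowed pairs as states. Its initial and final states are given by $w$ and $w'$. If $x$ does not occur in the constraint, the letter acts as the identity. Otherwise it replaces the value $\sigma$ of $x$ by $\sigma'$. It is undefined if $x$ has another value or if the resulting pair is not allowed.

The inverse of $(x,\sigma,\sigma')$ acts as $(x,\sigma',\sigma)$. By induction on its length, a word can be read by all automata exactly when it describes a valid sequence of changes from $w$. It is accepted by all of them exactly when this sequence ends in $w'$.

Now number the letters $\gamma_1,\dots,\gamma_d$. Replace each state $u$ by states $(u,h)$ for $0\le h\le d$, with the initial and final states at $h=0$. Let $a$ map $(u,h)$ to $(u,h+1)$ for $h<d$. Let $b$ map $(u,h)$ to $(\gamma_h(u),h)$ for $h\ge1$, when defined. The substitution $\gamma_h\mapsto a^hba^{-h}$ preserves acceptance. Conversely, along a common word all automata have the same value of $h$, so each $b^{\pm1}$ applies the same $\gamma_h^{\pm1}$ in all of them.

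Finally, we delete the states connected to neither the initial nor the final state, using \cite{Rei08}.
\end{proof}

\subsection{Column systems}

\begin{definition}[Column system]
A \emph{column system} $S$ consists of disjoint undirected graphs $C_1,\dots,C_m$, nodes $s_l,f_l\in C_l$, and relations $R_l\subseteq C_l\times C_{l+1}$ for $l<m$, containing $(s_l,s_{l+1})$ and $(f_l,f_{l+1})$. A \emph{row} is a tuple $(v_1,\dots,v_m)$ with $(v_l,v_{l+1})\in R_l$ for all $l<m$. A \emph{row move} leads from a row to a row, with each coordinate staying in place or following an edge of its column. The system is \emph{solvable} if row moves lead from the \emph{start row} $(s_1,\dots,s_m)$ to the \emph{end row} $(f_1,\dots,f_m)$.
\end{definition}

We associate with $S$ a standard graph $G(S)$ on $\{B\}\cup C_1\cup\dots\cup C_m$. Its movement edges are all loops, the edges of the columns, and the edges of the path $B,s_1,\dots,s_m$, called the \emph{spine}. Its communication edges are the movement edges, the pairs in the relations $R_l$, and the pairs $(B,v)$ with $v\in C_1$. In $G(S)$, a fleet of $m$ UAVs can reach the start row in single file and then perform any sequence of row moves.

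\begin{lemma}\label{l:columns}
From an $H$-word reachability instance of length $p$, one can compute in polynomial time a column system with $m=p+4$ connected columns of bounded size such that:
\begin{enumerate}
\item the system is solvable if and only if the instance is positive;
\item only the start row contains a node $s_l$, and only the end row contains a node~$f_l$;
\item for $l\le p$, all nodes of $C_l$ are within distance $4$ of $s_l$; for $l>p$, $C_l$ is a path $s_l,o_l,f_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\le p$, the nodes of $C_l$ are $s_l$, $f_l$ and the subsets of $\Sigma$ of size one or two. Edges join each two-element set to its two singletons, $s_l$ to $\{w_l\}$, and $f_l$ to $\{w'_l\}$. Call the nodes other than the $s_l$ and $f_l$ \emph{ordinary}. Besides its two mandatory pairs, $R_l$ contains the ordinary pairs $(Y,Y')$ with $Y\times Y'\subseteq E$ if $l<p$, and all ordinary pairs if $l\ge p$. Items 2 and 3 follow directly.

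A change from $\sigma$ to $\sigma'$ is simulated by two row moves through $\{\sigma,\sigma'\}$. So a positive instance gives a solvable system. Conversely, associate $\{w\}$ with the start row, $\{w'\}$ with the end row, and $Y_1\times\dots\times Y_p$ with a row of ordinary nodes. Each of these sets consists of satisfying assignments that can be turned into one another. The sets of two consecutive rows intersect, because they do so in each coordinate. This proves item~1.
\end{proof}

\section{Complexity: lower bounds}\label{s:lower}

\subsection{Logarithmic gap on standard graphs}

\begin{theorem}\label{th:log}
For $\rho=\frac1{16}\log_2|V|$, the problems $\rho$-\Cov{} and $\rho$-\Reach{} are PSPACE-hard on standard graphs.
\end{theorem}

The theorem follows from the next proposition, in which the gap is adjustable.

\begin{proposition}\label{p:gap}
Let $A_1,\dots,A_k$ be trim inverse automata over $\{a,b\}$ with at most $q$ states each. Let $D\ge1$ and $n=2(Dk+1)$. One can construct a standard graph $G$ with
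\[
|V|\le 48\,q\,k^2D^3\,48^D,
\]
a node $z$, and a configuration $c$ of $n$ UAVs containing $z$, such that:
\begin{enumerate}
\item if the automata accept a common word, then $c$ is reachable and $\fleet(G)\le n$;
\item otherwise, no initial execution with at most $Dn/2$ UAVs visits $z$.
\end{enumerate}
\end{proposition}

Throughout the construction and its analysis, let $W=Dk+1$ and $K=DW=Dn/2$.

\paragraph{Description of $G$.}
We work with undirected graphs that have two \emph{terminals}, a source and a sink. Each edge carries a reference orientation, which does not restrict movement. For two such graphs $P$ and $Q$, the graph $P[Q]$ is obtained by replacing each edge of $P$ by a fresh copy of $Q$. The source of the copy is glued to the tail of the edge and its sink to the head. The terminals of $P[Q]$ are those of $P$.

The \emph{frame} $F$ has a central node $o$ and four parts of $12$ edges each:
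\begin{itemize}
\item an \emph{entry path} from the source to $o$;
\item an \emph{exit path} from $o$ to the sink;
\item two cycles through $o$, named $a$ and $b$.
\end{itemize}
The graph $F_i$ is drawn from $A_i$ in the same way. It has the states of $A_i$, an entry path from its source to the initial state, an exit path from the final state to its sink, and a path from $u$ to $u'$ for each $a$- or $b$-transition from $u$ to $u'$. All these paths have $12$ edges. Paths and cycles are oriented consistently along their length. Let $\pi_i:F_i\to F$ send every state to $o$, the entry and exit paths to those of $F$, and each transition path around the cycle of its letter.

Let $X_0$ be a path with $2K$ edges, whose ends are its terminals. Let
\[
X_j=F[X_{j-1}]\quad(1\le j\le D),\qquad X=X_D.
\]
For each $j$, the graph $X$ is a union of copies of $X_j$ glued at their terminals. We call them \emph{$j$-blocks}. The \emph{interior} of a block is the set of its non-terminal nodes. Let $T_{j,i}$ be the graph obtained from $X$ by replacing every $j$-block $F[X_{j-1}]$ with $F_i[X_{j-1}]$. The map $\pi_i$ induces a \emph{projection} from $T_{j,i}$ to $X$, which sends edges to edges.

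We define a column system $S$. Its columns are, in this order:
\begin{itemize}
\item $W$ copies of $X$, which have \emph{level} $0$;
\item for $j=1,\dots,D$, the columns $T_{j,1},\dots,T_{j,k}$, which have level $j$;
\item one last copy of $X$, which has level $D+1$.
\end{itemize}
There are $W+Dk+1=n$ columns. Copies of $X$ project to $X$ by the identity. The nodes $s_l$ and $f_l$ are the source and the sink of column $l$. The relation $R_l$ consists of the pairs with equal projections.

The graph $G$ is $G(S)$ with one more node $z$. This node has a loop, a two-way movement edge to $f_n$, and communicates with all nodes. We let $c=(f_1,\dots,f_{n-1},z)$.

The graph $F_i$ has at most $12(2q+2)\le48q$ edges. So each column has at most $2Kq\,48^D$ edges and at most twice as many nodes. Since $2K=Dn$ and $n\le4Dk$,
\[
|V|\le 2+2qDn^2\,48^D\le 48\,q\,k^2D^3\,48^D.
\]

\paragraph{Intuition.}
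A UAV in the last column needs a nearby UAV in every other column. If a common word exists, the whole fleet travels as one group. Otherwise, in each block, the UAVs in charge of different automata have to part ways. Each separate group needs its own $W$ relays of level $0$. Groups can only drift apart by passing through smaller blocks, in which they have to split again. The costs of the $D$ levels thus add up.

\paragraph{Proof of item 1.}
Take a common word. Let $\omega$ be the walk in $F$ that follows the entry path, then the cycles as dictated by the word, then the exit path. For each $i$, it is the image under $\pi_i$ of a walk from the source to the sink of $F_i$.

Let $\omega_0$ be the direct walk through $X_0$. Let $\omega_j$ be the walk in $X_j$ obtained from $\omega$ by replacing each edge traversal with $\omega_{j-1}$ or its reverse, according to the direction of the traversal. Then $\omega_j$ lifts to a source-to-sink walk in every $F_i[X_{j-1}]$. Moreover, $\omega_D$ is a concatenation of copies of $\omega_j$ and of its reverse. Hence $\omega_D$ lifts to a source-to-sink walk in every column. Following these lifts simultaneously solves $S$.

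So $n$ UAVs reach the end row, and then $c$. While $z$ is occupied, connectivity is automatic. Since the automata are trim and accept a word, all columns are connected, and so is the movement graph of $G(S)$. To visit a node $v\ne z$, take a UAV of $G(S)$ closest to $v$ and send it along a shortest path while the others wait. It meets no other UAV. By Fact~\ref{f:visit}, $\fleet(G)\le n$. \qed

\paragraph{Proof of item 2.}
Assume that the automata accept no common word. Fact~\ref{f:escort} and Lemma~\ref{l:cross} below concern any execution with at most $K$ UAVs that avoids $z$. It need not be initial. The \emph{shadow} of a UAV is the projection of its position to $X$, where $B$ projects to the source.

\begin{fact}\label{f:escort}
(a) In one step, a shadow stays in place or follows an edge of $X$. A UAV enters or leaves a column only in a step during which its shadow stays at the source of $X$.

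(b) If a UAV is in column $l$, then each of the columns $1,\dots,l$ contains a UAV whose shadow is at distance less than $K$ from its own. We call these UAVs its \emph{escorts}.
\end{fact}

\begin{proof}
The whole spine projects to the source, which gives (a). For (b), take a simple communication path of occupied nodes from the UAV to $B$. It has at most $K$ nodes besides $B$, and the last of them is in column $1$. Consecutive ones lie in equal or consecutive columns, and their projections are equal or adjacent.
\end{proof}

A walk \emph{crosses} a block during $[t_0,t_1]$ if it is at one terminal at time $t_0$, at the other at time $t_1$, and in the interior in between. A crossing takes at least $2K$ steps. A UAV crosses a block if its shadow does. By Fact~\ref{f:escort}(a), it stays in one column during the crossing. The \emph{level} of a UAV is that of its column.

\begin{lemma}\label{l:cross}
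Let $0\le j\le D$. If a UAV of level greater than $j$ crosses a $j$-block $U$ during $[t_0,t_1]$, then at some time in $(t_0,t_1)$ at least $(j+1)W$ UAVs have their shadows in the interior of $U$.
\end{lemma}

\begin{proof}
Call the crossing UAV $r$. We use induction on $j$. For $j=0$, the shadow of $r$ passes through the middle node of $U$, which is at distance $K$ from both terminals. At that time, the shadows of its $W$ escorts of level $0$ are in the interior of $U$.

Let $j\ge1$ and suppose that the conclusion fails. Reversing time if necessary, we assume that $r$ goes from the source of $U$ to its sink. We will find a word accepted by all automata.

The block $U=F[X_{j-1}]$ consists of $(j-1)$-blocks, one for each edge of $F$. We call them \emph{sub-blocks}. View $F$ as a metric space whose edges are segments of length $1$. We give each node of $U$ a \emph{location} in $F$. A terminal of a sub-block is located at the corresponding node of $F$. An interior node of a sub-block is located at the midpoint of the corresponding edge. The location of a UAV is that of its shadow, and it changes by at most $1/2$ per step.

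A walk inside $U$ that crosses no sub-block visits at most one node of $F$. Therefore:
\begin{quote}
$(*)$ If a walk inside $U$ crosses no sub-block, then any two of its locations are at distance at most $1$. This applies to every walk inside $U$ with fewer than $2K$ steps.
\end{quote}

Call a UAV \emph{inner} if it has positive level, its shadow is in $U$, and its location is at distance at least $1$ from both terminals of $F$. Its shadow is then at distance at least $2K$ from both terminals of $U$. So the shadows of its escorts are in the interior of $U$, and by $(*)$ their locations are within distance $1$ of its own.

Call a time in $(t_0,t_1)$ a \emph{peak} if the interior of some sub-block contains the shadows of at least $jW$ UAVs. By the induction hypothesis, whenever a UAV of level at least $j$ crosses a sub-block within $[t_0,t_1]$, there is a peak strictly between the start and the end of that crossing.

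\begin{fact}\label{f:peak}
At a peak, the locations of any two inner UAVs are at distance at most $2$.
\end{fact}

\begin{proof}
Let $e$ be an edge of $F$ whose sub-block witnesses the peak. Suppose that an inner UAV is located at distance more than $1$ from the midpoint of $e$. The shadows of its $W$ escorts of level $0$ are then in the interior of $U$, but not in the interior of that sub-block. This gives $jW+W$ UAVs with shadows in the interior of $U$, contrary to our assumption. So every inner UAV is located within distance $1$ of the midpoint of $e$.
\end{proof}

Let $\tau'$ be the first time of the crossing at which $r$ is located at the middle node of the exit path. Let $\tau$ be the last time before $\tau'$ at which $r$ is located at the middle node of the entry path. During $[\tau,\tau']$, the location of $r$ is at distance at least $6$ from both terminals of $F$. For each $i$, let $\alpha_i$ be an escort of $r$ in column $T_{j,i}$ at time $\tau$. It exists because $r$ has level greater than $j$.

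\begin{fact}\label{f:follow}
Throughout $[\tau,\tau']$, the UAV $\alpha_i$ stays in $T_{j,i}$, its shadow stays in $U$, and its location is within distance $4$ of that of $r$.
\end{fact}

\begin{proof}
At time $\tau$ the distance is at most $1$. Let $\tau<t\le\tau'$ and assume the statement on $[\tau,t-1]$. The location of $\alpha_i$ is at distance at least $2$ from the terminals of $F$ up to time $t-1$, hence at least $3/2$ at time $t$. So $\alpha_i$ does not change column, and both $r$ and $\alpha_i$ are inner during $[\tau,t]$.

Let $t'\in[\tau,t]$ be the last time at which their locations are within distance $2$. By Fact~\ref{f:peak}, there is no peak in $(t',t]$. Both UAVs have level at least $j$, so neither crosses a sub-block within $[t',t]$. By $(*)$, each is located at time $t$ within distance $1$ of its location at time $t'$. Their distance at time $t$ is thus at most $1+2+1$.
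\end{proof}

The locations of $r$ and of $\alpha_i$ during $[\tau,\tau']$ trace two curves in $F$. By Fact~\ref{f:follow}, both start in the interior of the entry path and end in the interior of the exit path. Contracting these two paths to $o$ turns each curve into a closed curve on the cycles $a$ and $b$. Each curve thus defines an element of the free group on $\{a,b\}$. Let $g$ be the element defined by $r$.

We claim that $\alpha_i$ defines the same element. At each time, join the two locations by a shortest path, which has length at most $4$. The joining paths at two consecutive times, together with the two moves, form a closed curve of length at most $4+4+\frac12+\frac12=9$. Every cycle of $F$ has length $12$, so this closed curve lies in a tree and is contractible. The first joining path lies in the entry path and the last one lies in the exit path. Hence the two closed curves obtained by the contraction are homotopic, which proves the claim.

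Since $\alpha_i$ moves in the copy of $F_i[X_{j-1}]$ that replaces $U$, its curve is the image under $\pi_i$ of a curve in $F_i$ from the entry path to the exit path. After all backtracking is cancelled, the latter curve goes to the initial state, runs through complete transition paths, and leaves from the final state. It therefore spells a word that is accepted by $A_i$ and represents $g$. So $A_i$ accepts the unique reduced word that represents $g$. This word does not depend on $i$, a contradiction.
\end{proof}

Suppose now that an initial execution with at most $K$ UAVs visits $z$. Cut it at the first time a UAV is at $f_n$. This prefix avoids $z$. From the last time the shadow of that UAV is at the source of $X$, the UAV stays in the last column and crosses the $D$-block $X$. Its level is $D+1$, so Lemma~\ref{l:cross} yields $(D+1)W>K$ UAVs. This contradiction completes the proof of Proposition~\ref{p:gap}. \qed

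\begin{proof}[Proof of Theorem~\ref{th:log}]
Apply Lemma~\ref{l:automata} to an instance of the problem of Theorem~\ref{th:wrochna}. Then apply Proposition~\ref{p:gap} with
\[
D=\max\bigl(10,\lceil\log_2(48qk^2)\rceil\bigr).
\]
We have $48qk^2\le2^D$, $D^3\le2^D$ and $48^D\le2^{6D}$, so $|V|\le2^{8D}$. This is polynomial in $q$ and $k$, and $G$ is computed in polynomial time. The gap is $D/2\ge\frac1{16}\log_2|V|$.
\end{proof}

The proof of item 2 never uses that UAVs occupy distinct nodes. Hence Theorem~\ref{th:log} also holds in the model of \cite{CQSS19}, where they may share nodes.

\subsection{Larger gaps on directed graphs}

In the full model, a UAV can be forced to move towards an occupied node. We use this to limit the number of UAVs that enter a column.

\begin{theorem}\label{th:directed}~
\begin{enumerate}
\item For every fixed $0<\varepsilon<1$ and $\rho=|V|^{1-\varepsilon}$, the problems $\rho$-\Cov{} and $\rho$-\Reach{} are PSPACE-hard on neighbor-communicable graphs, even on those with $\fleet(G)<\infty$.
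\item On arbitrary topological graphs, deciding whether $\fleet(G)<\infty$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be a column system given by Lemma~\ref{l:columns}, with $N$ nodes in total. Let $L\ge1$ be an integer.

\medskip\noindent\textbf{Description of $G_L$.}
The graph contains $B$, the columns of $S$, and the new nodes listed below. Column edges can be used in both directions, and there is no spine. There are loops at $B$, $y$, $z$, the nodes $y_l$ and the column nodes. The other moves are the following, for $1\le l\le m$:
\begin{gather*}
B\to g_1\to\dots\to g_{4L}\to y\to e_1\to\dots\to e_{2L}\to B,\\
B\to u_{l,1}\to\dots\to u_{l,2L}\to y_l\to v_{l,1}\to\dots\to v_{l,7L}\to s_l,\\
s_l\to d_l\to B,\qquad f_m\to z\to B.
\end{gather*}
The communication edges are the pairs in the relations $R_l$, together with:
\begin{itemize}
\item edges from $B$ to $y$, to all $y_l$, to all $g_h$ and to all nodes of $C_1$;
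\item $u_{l,h}\sim g_h$ for $h\le2L$, and $v_{l,h}\sim y$ for $h\le7L$;
\item edges from $z$ to all nodes.
\end{itemize}
Let $G_L^+$ be the neighbor-communicable graph obtained by adding a communication edge along every movement edge.

\medskip\noindent\textbf{Intuition.}
Only one UAV, the \emph{guard}, can settle at $y$. The others need it twice, to reach the nodes $y_l$ and to leave them. In between they have to wait, and each $y_l$ has room for one UAV.

\medskip
($\Rightarrow$) Suppose that $S$ is solvable. We cover $G_L$, hence also $G_L^+$, with $n=m+1$ UAVs. They leave together, the guard through $g_1$ and UAV $l$ through $u_{l,1}$. UAV $l$ waits at $y_l$ until the guard is at $y$. The $m$ UAVs then advance together to the start row and move on to the end row. UAV $m$ steps to $z$, which gives the configuration $c=(f_1,\dots,f_{m-1},z,y)$.

Connectivity is now automatic. Each UAV $l<m$ tours $C_l$ and returns through $d_l$. The guard returns through $e_1,\dots,e_{2L}$. It then leaves through $u_{m,1}$, tours $C_m$ and returns through $d_m$. Finally, UAV $m$ moves from $z$ to $B$.

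\medskip
($\Leftarrow$) Consider an initial execution that visits $z$, either in $G_L$ with any number of UAVs, or in $G_L^+$ with fewer than $L$ UAVs. Let $t^*$ be the time of the first visit. We prove that $S$ is solvable.

\begin{fact}\label{f:support}
Before time $t^*$: (a) $e_L$ is never occupied; (b) if $u_{l,L}$ is occupied, then so is some $g_h$ with $h\le2L$; (c) if $v_{l,L}$ is occupied, then so is $y$.
\end{fact}

\begin{proof}
In $G_L$ this follows from the list of communication edges. In $G_L^+$, a communication path may also run along the $e$-, $u$- or $v$-path on which it starts. Reaching the first or last node of that path takes at least $L$ UAVs. So it must leave by a communication edge of $G_L$, and the same conclusion holds.
\end{proof}

A \emph{launch} at time $t$ is a move from $B$ at time $t$ to $g_1$ at time $t+1$. The launched UAV is at $g_h$ at time $t+h$ and reaches $y$ at time $t+4L+1$. Call the launch \emph{early} if $t\le t^*-5L-1$.

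\begin{fact}\label{f:guard}
There is at most one early launch.
\end{fact}

\begin{proof}
Two launches cannot be simultaneous, since $g_1$ holds one UAV. If there are two early launches, the UAV of the second reaches $y$ by time $t^*-L$. The UAV of the first must have moved on to $e_1$ by then. It is therefore at $e_L$ before time $t^*$, contradicting Fact~\ref{f:support}(a).
\end{proof}

\begin{fact}\label{f:one}
For each $l$, there is at most one arrival at $v_{l,7L}$ up to time $t^*$.
\end{fact}

\begin{proof}
Let a UAV arrive there at time $t\le t^*$. It was at $v_{l,L}$ at time $t-6L$. By Fact~\ref{f:support}(c), there was a launch at some time $t_0\le t-10L-1$. This is the unique early launch. The preceding stay of our UAV at $y_l$ lasted until time $t-7L\ge t_0+3L+1$.

On its way to that stay, the UAV was at $u_{l,L}$ at some time $t'<t-7L$. By Fact~\ref{f:support}(b), there was a launch at time $t'-h$ for some $1\le h\le2L$. This launch is early too, so $t'\le t_0+2L$. The stay at $y_l$ thus began at time $t'+L+1\le t_0+3L+1$.

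So every arrival comes from a stay at $y_l$ that includes the time $t_0+3L+1$. There is at most one such stay, since $y_l$ holds one UAV.
\end{proof}

By Fact~\ref{f:one}, before time $t^*$ the set $C_l\cup\{v_{l,7L},d_l\}$ is entered at most once, so it holds at most one UAV. A UAV in $C_l$ can therefore communicate only through $R_{l-1}$ or $R_l$, or with $B$ if $l=1$. Hence, whenever $C_m$ is occupied, all columns are occupied and the positions in them form a row.

The UAV that reaches $z$ enters $C_m$ at $s_m$ and stays in $C_m$ until it is at $f_m$ at time $t^*-1$. During this period, each column keeps the same UAV. We obtain a sequence of row moves, which leads from the start row to the end row by item~2 of Lemma~\ref{l:columns}. So $S$ is solvable.

\medskip\noindent\textbf{Choice of $L$.}
For item 2 of the theorem, we have shown that $\fleet(G_1)<\infty$ if and only if $S$ is solvable. Membership in PSPACE follows from Propositions~\ref{p:upper} and~\ref{p:trivial}.

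For item 1, take $G_L^+$ with $L=(22N^2)^{\lceil1/\varepsilon\rceil}$. We have $n\le N$ and
\[
|V|=N+3+6L+m(9L+2)\le21NL.
\]
So $n|V|^{1-\varepsilon}\le21N^2L^{1-\varepsilon}<L$, which is the required gap.

It remains to see that $\fleet(G_L^+)$ is always finite. A long single file can reach $z$ through $u_{m,1}$ and $C_m$. Its head stays at $z$. The UAVs at or before $s_m$ leave through $d_m$ while the others wait in $C_m$, and then these leave too. One UAV tours the rest of the graph, and finally the head returns to $B$.
\end{proof}

\subsection{Restrictions to bounded bandwidth and to few UAVs}

\begin{theorem}\label{th:bandwidth}
There is a constant $\beta$ such that \Cov{} and \Reach{} are PSPACE-complete on standard graphs of bandwidth at most $\beta$.
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{l:columns} and consider $G(S)$ with $m$ UAVs. For \Reach, the target is the end row. Listing the nodes in the order $B,C_1,\dots,C_m$ shows that the bandwidth is at most twice the largest column size, which is a constant.

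($\Rightarrow$) If $S$ is solvable, the UAVs reach the end row. On the way they visit all nodes of the last four columns. Every other node is within movement distance $p+4=m$ of $B$, so it can be visited in single file. By Fact~\ref{f:visit}, $\fleet(G(S))\le m$.

($\Leftarrow$) Suppose that an initial execution with $m$ UAVs visits $f_m$. Consider the period from the last entry of the visiting UAV into $C_m$, which is at $s_m$, until that visit. A communication path from $C_m$ to $B$ meets every column. So during this period each column holds exactly one UAV, and the positions form a row.

If a UAV changes column, it follows the spine. By item~2 of Lemma~\ref{l:columns}, the rows before and after such a step are both the start row. All other steps are row moves. The first row contains $s_m$ and the last contains $f_m$, so $S$ is solvable.
\end{proof}

\begin{theorem}\label{th:xl}
On standard graphs, \Cov{} and \Reach{} are XL-complete for the parameter $n$. For every fixed $0<\varepsilon<1$ and $\rho=n^{1-\varepsilon}$, the problems $\rho$-\Cov{} and $\rho$-\Reach{} are XL-hard on these graphs.
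\end{theorem}

\begin{proof}
Membership is Proposition~\ref{p:upper}. For hardness, apply Lemma~\ref{l:automata} to an instance of the problem of Theorem~\ref{th:bgs} with $p\ge2$, so that $k=\binom p2$. Then apply Proposition~\ref{p:gap} with $D=(8k)^{\lceil1/\varepsilon\rceil}$. The number $n$ depends only on $p$, and
\[
n^{1-\varepsilon}\le4kD^{1-\varepsilon}\le D/2.
\]
A column node is described by a column number, $D$ edges of which at most one belongs to some $F_i$ and the others to $F$, and a node of $X_0$. For input size $N$, this takes $h(p)+O(\log N)$ bits with $h$ computable. Equality, adjacency and projections are computed from these descriptions within the same space.
\end{proof}

As with Theorem~\ref{th:log}, both proofs remain valid when UAVs may share nodes.

\section{Related work}\label{s:related}

Tateo et al.\ \cite{TBR18} prove that moving a connected team between two given configurations is PSPACE-complete. Charrier et al.\ treat coverage from a base on directed graphs in \cite{CSS18,CQSS19}, and on undirected graphs in \cite{CQSS20}. The last two papers also identify sight-moveable graphs as a tractable class. Hardness of reachability has been extended to subgraphs of three-dimensional grids \cite{CSS23} and to two-dimensional grids \cite{DSS25}. All these hardness results are stated for a prescribed number of agents. We know of no earlier PSPACE-hardness result with a multiplicative gap on that number.

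Fioravantes et al.\ \cite{FKK26} study the parameterized complexity of connected path finding with a bound on the makespan. They prove W[1]-hardness for the number of agents. They also give a fixed-parameter algorithm for treewidth, makespan and communication range taken together. Theorems~\ref{th:bandwidth} and~\ref{th:xl} concern executions of unbounded length that start at the base.

Several of our tools are borrowed. The arrangement of UAVs in columns and the node that communicates with all others come from \cite{CSS18}. Row moves are a parallel form of shortest path rerouting \cite{Bon13}, and Lemma~\ref{l:columns} adapts Wrochna's bounded-bandwidth construction for that problem \cite{Wro18}. Hardness of automata intersection goes back to Kozen \cite{Koz77}, and to Birget et al.\ \cite{BMMW00} for inverse automata. Viewing such an automaton as a graph mapped to a bouquet of cycles follows Stallings \cite{Sta83}. Recursive edge substitution is a classical construction. The new ingredient is its analysis in Lemma~\ref{l:cross}.

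Minimizing a fleet resembles minimizing the number of pebbles in a pebble game. Chan et al.\ \cite{CLNV15} compose graphs to amplify an additive PSPACE-hardness gap for pebbling, and Demaine and Liu \cite{DL17} obtain a polynomial additive gap. Constant multiplicative gaps for many reconfiguration problems follow from probabilistically checkable reconfiguration proofs \cite{HO24}. Our reductions do not need such proofs, because the cost of keeping a separate group connected provides the amplification.

\section{Conclusion}\label{s:conclusion}

Connected coverage remains PSPACE-hard when the fleet may exceed the optimum by a logarithmic factor on standard graphs, and by an almost linear factor on directed neighbor-communicable graphs. Unless NP equals PSPACE, no SAT encoding computed in polynomial time can separate the two cases.

On standard graphs, we do not know where the true threshold lies between a logarithmic and a linear factor. Our gap reductions also use a node that communicates with all others, whereas our bounded-bandwidth result concerns the exact problem only. It would be interesting to know whether a gap persists when degrees are bounded, or when communication is determined by distance in the plane.

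\end{document}
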